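\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}

\title{Dividing an Asymmetric Electorate:\\ Equilibrium and the Principal-Component Cleavage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do parties divide along the first principal component of opinion when the electorate has no symmetry? \citet{Bonomi} shows that they do in the party-preferred equilibria of an elliptical electorate. I keep his model, with quadratic policy loss and a wide uniform popularity shock, and drop symmetry. Suppose that voters are log-concavely distributed, that payoffs are Lipschitz near vote shares zero and one, and that the first eigenvalue of the voter covariance exceeds the second by a factor depending only on those payoffs. Then, for any number of issues, a pure equilibrium exists, is unique up to party labels, and lies close to the first principal component. Majority premia are allowed, and they show that the required gap has the right order. If the shape of the electorate is unrestricted, a pure equilibrium always exists if and only if payoffs are concave in votes. The party-preferred equilibria are then the diameters of an explicit convex set.
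\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.74\textwidth}
\small\itshape
``\dots\ the definition of the alternatives is the supreme instrument of power.''
\par\smallskip\raggedleft\upshape
--- E.~E. Schattschneider, \emph{The Semisovereign People} (1960)
\end{minipage}
\end{flushright}

Citizens disagree on many issues, but two platforms span a single line. \citet{Bonomi} offers a theory of which line it is. His parties seek office, face a common popularity shock, and have diminishing returns to power. They separate because a loyal constituency insures them against a bad shock. His Theorem~1 states that, in an elliptical electorate, the equilibria both parties prefer lie on a leading principal component of voter positions.

The argument rests on central symmetry, which gives the game an exact potential. Without symmetry it does not establish that a pure equilibrium exists. This is a serious concern, because in multidimensional voting an equilibrium built on symmetry often vanishes under a slight perturbation \citep{Plott}. I ask whether the principal-component prediction survives in a skewed electorate. Throughout I retain Bonomi's quadratic policy loss, bounded electorate, and wide uniform shock.

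The main result, Theorem~\ref{thm:pc}, is a principal-component theorem with no symmetry assumption. Let voters have a log-concave density, and let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of their covariance matrix. Let the payoff from votes be Lipschitz near shares zero and one; it may jump at a majority or supermajority threshold. If $\lambda_2/\lambda_1$ is below a bound that depends only on this payoff, there is exactly one pure equilibrium up to party labels. Alternating best responses converge to it, and its axis is within an angle of order $\sqrt{\lambda_2/\lambda_1}$ of the first principal component. No equilibrium selection is needed, and no constant depends on the number of issues.

The gap condition reflects a real limit. Suppose that the value of power is quadratic with curvature $\theta$, and that a share $\pi$ of power goes to the winner while the rest is divided proportionally. Theorem~\ref{thm:premium} shows that the largest premium compatible with pure equilibrium in every log-concave electorate with given $\lambda_1$ and $\lambda_2$ satisfies
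\[
\frac{\pi}{1-\pi}\asymp\theta\sqrt{\lambda_1/\lambda_2},
\]
where $\asymp$ denotes equality up to absolute constant factors. A more one-dimensional electorate can sustain a larger prize for winning.

Some restriction on the shape of the electorate is also needed, unless the payoff from votes is concave. Theorem~\ref{thm:exist} shows that every electorate has a pure equilibrium if and only if that payoff is concave. Under concavity the party-preferred equilibria are the diameters of a convex set of weighted averages of voter positions. Any failure of concavity, including an arbitrarily small majority premium, destroys equilibrium in some electorate with four types and two issues. The diameter description also recovers Bonomi's Theorem~1 in full, and I complete that theorem by finding all pure equilibria of an elliptical electorate.

The closest work is \citet{Bonomi}, from which I take the model and the conflict value of a direction. His appendix observes that, under symmetry and concavity, this value is the support function of a convex set that contains all best responses. The diameter description builds on that observation. The sets themselves are the weighted-mean regions of \citet{DM}; see also \citet{MT}. The link between concave distortions and convex functionals is standard in risk measurement \citep{WWW}. A failure of convexity does not by itself rule out equilibrium, however, as Bonomi's symmetric case shows.

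Log-concavity has replaced symmetry before. \citet{CN} use it to show that the mean voter's ideal point cannot be beaten under a 64 percent majority rule. As reported by Bonomi, \citet{AD} use log-concavity to obtain pure equilibria in a winner-take-all model with policy and office motives. A principal electoral axis appears in the local analysis of \citet{Schofield}, where parties differ in valence, and \citet{McMurray} derives a single axis of conflict in common-interest elections. Here parties are identical and care only about power. Log-concavity enters through a bound on how fast the dispersion of marginal voters can change with a party's vote share.

Section~\ref{sec:model} presents the model. Section~\ref{sec:exist} treats arbitrary electorates, and Section~\ref{sec:pc} states the principal-component theorem. Section~\ref{sec:premium} studies majority premia. Section~\ref{sec:end} concludes, and the appendix contains the proofs.

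\section{Voters, Power, and the Value of Conflict}\label{sec:model}

\subsection{Electoral environment}

There are $K\ge2$ issues. An \emph{electorate} is the distribution of a nonconstant random bliss point $X\in\R^K$, supported in a closed ball $\B$ of radius $R$. It may be finite or continuous. Its mean is $\mu$, and its covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. Write $\sigma(q)=\sqrt{q^\top\Sigma q}$.

Parties $A$ and $B$ simultaneously choose $x_A,x_B\in\R^K$. A shock $\epsilon$ is then drawn uniformly from $[-\phi,\phi]$, where $\phi>4R^2$. A voter at $x$ supports $A$ if $\|x-x_B\|^2-\|x-x_A\|^2\ge\epsilon$, and supports $B$ otherwise. A party with vote share $s$ obtains power $\rho(s)$ and payoff $\nu(s)=U(\rho(s))$. Expected payoffs are $V_A$ and $V_B$. I maintain the conditions of Bonomi's Theorem~1 on $\rho$ and $U$, in normalized form.

\begin{assumption}\label{as:nu}
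The power rule $\rho:[0,1]\to[0,1]$ is strictly increasing and continuous at $0$ and $1$, with $\rho(0)=0$ and $\rho(s)+\rho(1-s)=1$. The value of power $U$ is continuous, strictly increasing, and strictly concave, with $U(0)=0$ and $U(1)=1$.
\end{assumption}

Strict concavity makes shared power jointly valuable:
\[
\Gamma(s):=\nu(s)+\nu(1-s)-1>0\qquad\text{for }0<s<1.
\]
Unless stated otherwise, \emph{equilibrium} means pure-strategy Nash equilibrium. Its \emph{cleavage} is the direction $e=(x_A-x_B)/\|x_A-x_B\|$. An equilibrium is \emph{party-preferred} if no other equilibrium pays either party more.

\subsection{Best responses}

Define the \emph{conflict value} of $q\in\R^K$ by
\begin{equation}\label{eq:h}
h(q)=\I(q^\top X),\qquad
\I(Z)=\int_{-\infty}^{\infty}\bigl[\nu(\Pr(Z>z))-\mathbf 1\{z<0\}\bigr]\,dz.
\end{equation}
Let $F_q$ and $Q_q$ be the cdf and quantile function of $q^\top X$. If $\nu$ or $Q_q$ is continuous, then $h(q)=\int_0^1Q_q(1-s)\,d\nu(s)$. With the origin at $\mu$, this is Bonomi's definition. Without symmetry the two ends of an axis have different values, and their sum is the \emph{width}
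\begin{equation}\label{eq:w}
w(q)=h(q)+h(-q)=\int_{-\infty}^\infty\Gamma(F_q(z))\,dz.
\end{equation}
Finally, let
\[
G(a,b)=h(a-b)-\frac{\|a\|^2-\|b\|^2}{2},\qquad
r(b)=\max_{\|v\|=1}\{h(v)-v^\top b\}.
\]

\begin{proposition}[Best responses]\label{prop:br}
The following hold for every electorate.
\begin{enumerate}[(i)]
\item On $\B^2$, $V_A=\frac12+G(x_A,x_B)/\phi$ and $V_B=\frac12+G(x_B,x_A)/\phi$. The symmetric game on $\R^K$ with payoff $G$ has the same equilibria as the platform game, and the same best responses to platforms in $\B$.
\item The maximizers of $G(\cdot,b)$ are the points $b+r(b)v$, where $v$ attains the maximum defining $r(b)$. Moreover, $r(b)\ge\frac12\max_{\|v\|=1}w(v)>0$.
\item In an equilibrium with cleavage $e$, platform distance is $w(e)$ and each party obtains $\frac12+w(e)^2/(2\phi)$.
\end{enumerate}
\end{proposition}

The parties therefore rank equilibria in the same way in any electorate. The difficulty lies in existence. The best direction for $A$ to move away from $B$ must be exactly opposite to the best direction for $B$ to move away from $A$.

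\section{When Does a Divide Exist? Arbitrary Electorates}\label{sec:exist}

\subsection{The cleavage as a diameter}

The two choices can be reconciled whenever $h$ is convex. In that case $h(q)=\max_{z\in\Z}q^\top z$ for a unique compact convex set $\Z$. Call two points of $\Z$ at the maximal distance $d^\star$ a \emph{diameter}.

\begin{proposition}[Diameters]\label{prop:diam}
Suppose that $h$ is convex. A profile is an equilibrium if and only if each platform is a point of $\Z$ farthest from the other platform. The party-preferred equilibria are exactly the diameters of $\Z$. Their cleavages maximize $w$ over unit vectors, and they pay each party $\frac12+(d^\star)^2/(2\phi)$. No mixed or correlated equilibrium with platforms in $\B$ pays either party more.
\end{proposition}

A concave $\nu$ makes $h$ convex in every electorate. No other payoff guarantees an equilibrium.

\begin{theorem}[Existence in every electorate]\label{thm:exist}
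If $\nu$ is concave, then $h$ is convex for every electorate in every dimension, so equilibria exist and are described by Proposition~\ref{prop:diam}. If $\nu$ is not concave, there are electorates with four types in $\R^2$, and with $\lambda_2/\lambda_1$ arbitrarily small, that have no pure-strategy equilibrium.
\end{theorem}

The counterexample places two groups at the ends of a main issue. Two centrist groups disagree only on a minor issue. Because $\nu$ is not concave, the masses can be chosen so that one party values the second centrist group more than the first. That party wants the two groups to vote together, so it moves toward its rival on the minor issue. Assumption~\ref{as:nu} forces the rival to value the first group more than the second, so the rival moves away. The pursuit has no resting point.

\subsection{Elliptical electorates revisited}

In an elliptical electorate, $\Sigma$ is positive definite and each $q^\top(X-\mu)$ is distributed as $\sigma(q)Z_0$ for a fixed variable $Z_0$. Hence $h(q)=q^\top\mu+\kappa\sigma(q)$, where $\kappa=\I(Z_0)$ is positive by \eqref{eq:w}. This function is convex for every $\nu$, and $\Z$ is an ellipsoid with semi-axes $\kappa\sqrt{\lambda_j}$. Its diameters are its major axes, so Proposition~\ref{prop:diam} gives Theorem~1 of \citet{Bonomi}. His proof also shows that every equilibrium cleavage is an eigenvector. The next result identifies those that occur.

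\begin{corollary}[All elliptical equilibria]\label{cor:ell}
The equilibria of an elliptical electorate are exactly the pairs $\mu\pm\kappa\sqrt\lambda\,e$, where $e$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda\ge\lambda_1/2$. Equilibrium is therefore unique up to party labels if and only if $\lambda_2<\lambda_1/2$.
\end{corollary}

\section{The Dominant Cleavage without Symmetry}\label{sec:pc}

Call an electorate \emph{log-concave} if it has a log-concave density on $\R^K$. Examples include the uniform distribution on any convex body and any normal distribution truncated to bounded issue scales. Such electorates can be strongly skewed.

Call $\nu$ \emph{regular} if it is Lipschitz near $0$ and near $1$. This places no restriction on the rule at intermediate vote shares. Let $m(s)=\min\{s,1-s\}$. A regular payoff can be written as
\[
d\nu(s)=(1+\psi(s))\,ds+\zeta(ds),
\]
where $\psi$ is bounded and $\zeta$ is a nonnegative measure on a compact subset of $(0,1)$. Fix any such decomposition, and set
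\[
N=\sup_s|\psi(s)|+\int\frac{\zeta(ds)}{m(s)},\qquad
\gamma=\int_0^1\Gamma(s)\,ds.
\]
The number $N$ measures how far parties are from maximizing expected votes. The number $\gamma$ measures the value of insurance. Both are positive and finite, and neither depends on the electorate.

Place the origin at $\mu$, and let $e_1$ be a unit eigenvector for $\lambda_1$. If voters were projected onto the axis of $e_1$, the equilibrium platforms would be
\[
z_+=h(e_1)\,e_1,\qquad z_-=-h(-e_1)\,e_1,
\]
at distance $w(e_1)$. In an elliptical electorate these are Bonomi's platforms $\pm\kappa\sqrt{\lambda_1}\,e_1$.

\begin{theorem}[Principal-component cleavage without symmetry]\label{thm:pc}
There is an absolute constant $C$ with the following property. Let the electorate be log-concave, in any dimension, and let $\nu$ be regular. Suppose that
\begin{equation}\label{eq:gap}
\delta:=C\,\frac{N}{\gamma}\sqrt{\frac{\lambda_2}{\lambda_1}}\le\frac1{20}.
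\end{equation}
\begin{enumerate}[(i)]
\item Up to party labels, there is exactly one pure-strategy equilibrium $(x_A^\star,x_B^\star)$. Alternating best responses, started from any platform in $\B$, converge geometrically to one of its two labelings.
\item With suitable labels, $\|x_A^\star-z_+\|\le3\delta\,w(e_1)$ and $\|x_B^\star-z_-\|\le3\delta\,w(e_1)$.
\item The sine of the angle between the cleavage and $e_1$ is at most $4\delta$.
\end{enumerate}
\end{theorem}

The proof uses neither a potential nor convexity of $h$. Log-concavity prevents voters from bunching at the margin as the centrists do in Theorem~\ref{thm:exist}. A small rotation of the platform axis then has only a small effect on the voters each party targets. When the first component dominates, the platforms are far apart, and a move on a minor issue rotates the axis very little. Best responses become a contraction.

Condition \eqref{eq:gap} involves the second eigenvalue and not the sum of the remaining ones. With many issues, it can hold while the first component explains an arbitrarily small share of total variance. Corollary~\ref{cor:ell} shows that uniqueness requires some gap even under ellipticity. The approximation in part (iii) is also unavoidable.

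\begin{remark}\label{rem:angle}
Let $\nu(s)=2s-s^2$. There are uniform distributions on triangles, with $\lambda_2/\lambda_1\to0$, along which the angle between the equilibrium cleavage and $e_1$ is asymptotic to a positive multiple of $\sqrt{\lambda_2/\lambda_1}$.
\end{remark}

\section{Institutions and the Limits of Equilibrium}\label{sec:premium}

\subsection{How large can the majority premium be?}

Combine Bonomi's proportional-with-premium rule with a quadratic value of power. For $\pi\in[0,1)$ and $\theta\in(0,1]$, let $\rho(\frac12)=\frac12$ and
\begin{equation}\label{eq:family}
\rho(s)=(1-\pi)s+\pi\mathbf 1\{s>\tfrac12\}\quad(s\ne\tfrac12),\qquad
U(p)=p+\theta p(1-p).
\end{equation}
The index
\[
\Pi=\frac{\pi}{\theta(1-\pi)}
\]
compares the prize for winning with the value of insurance.

\begin{theorem}[Critical majority premium]\label{thm:premium}
Let payoffs be given by \eqref{eq:family}. There is an absolute constant $c>0$ such that the following hold.
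\begin{enumerate}[(i)]
\item A log-concave electorate, in any dimension, has a pure-strategy equilibrium whenever $\Pi\le c\sqrt{\lambda_1/\lambda_2}$.
\item The uniform distribution on a triangle in $\R^2$ has no pure-strategy equilibrium whenever $\Pi\ge12\sqrt{\lambda_1/\lambda_2}$.
\end{enumerate}
\end{theorem}

Every positive-definite $2\times2$ matrix is the covariance of a triangle, so the two bounds match in order at every eigenvalue ratio. The obstruction is the familiar one of majority rule: in a triangle, every platform can be outflanked by a majority in some direction. A large premium makes that deviation worth more than the insurance it sacrifices.

The theorem also shows that \eqref{eq:gap} has the right form. The appendix gives $N/\gamma\le3+9\Pi$ for this family. Taking $\Pi=12\sqrt{\lambda_1/\lambda_2}$ yields, at every eigenvalue ratio, a game with $(N/\gamma)\sqrt{\lambda_2/\lambda_1}\le120$ and no pure equilibrium.

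\subsection{Electorates without a dominant component}

When the two leading eigenvalues are close, the first principal component is itself sensitive to small changes in the electorate. It is then more useful to ask how much voter variance the cleavage carries.

\begin{proposition}[Variance along the cleavage]\label{prop:var}
Let payoffs be given by \eqref{eq:family} with $\Pi\le1/20$, and let the electorate be log-concave. Then party-preferred equilibria exist, and each of their cleavages satisfies
\[
e^\top\Sigma e\ge\frac{3}{4(1+\pi)^2}\,\lambda_1>\frac23\,\lambda_1.
\]
\end{proposition}

Under proportional power the guarantee is three quarters of the variance of the first principal component, whatever the eigenvalues and the number of issues.

\section{Conclusion}\label{sec:end}

The link between party conflict and the first principal component does not depend on symmetry. With regular payoffs and a log-concave electorate, a sufficiently dominant component produces a unique pure equilibrium close to that component. With payoffs concave in votes, every electorate has an equilibrium, and parties prefer the widest divide.

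Several questions remain. The constants $C$ and $c$ are not optimized, and those produced by the proofs are too conservative for calibration to survey data. The analysis retains quadratic loss and the uniform shock. It also does not subsume Bonomi's Proposition~6, which covers centrally symmetric electorates under nonconcave payoffs with no gap condition. Finally, above the critical premium, the direction of conflict in mixed equilibria is still to be described.

\appendix
\numberwithin{equation}{section}
\section{Proofs and Auxiliary Results}

\subsection{Preliminaries and best responses}

The functional $\I$ is monotone, and $\I(tZ+t')=t\I(Z)+t'$ for $t\ge0$ and $t'\in\R$. Hence $h$ is positively homogeneous and Lipschitz. Translating all bliss points and platforms by the same vector leaves the game unchanged.

\paragraph{Proof of Proposition \ref{prop:br}}
At a profile $(a,b)$, write $\Delta(x)=\|x-b\|^2-\|x-a\|^2$. Then $\I(\Delta(X))=2G(a,b)$. If $a,b\in\B$, then $|\Delta(X)|\le4R^2<\phi$, so
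\[
V_A(a,b)=\frac1{2\phi}\int_{-\phi}^{\phi}\nu\bigl(\Pr(\Delta(X)\ge t)\bigr)\,dt=\frac12+\frac{G(a,b)}\phi.
\]
The shock is symmetric, and a positive mass of voters is indifferent at only countably many of its values. Thus $V_B(a,b)=V_A(b,a)$ at every profile.

The next step is Bonomi's projection argument. Let $a'$ be the projection of $a$ onto a closed convex set containing the voters. Moving from $a$ to $a'$ raises every voter's $\Delta$ by at least $\|a-a'\|^2$, so
\begin{equation}\label{eq:proj}
G(a',b)\ge G(a,b)+\tfrac12\|a-a'\|^2.
\end{equation}
All maximizers of $G(\cdot,b)$ therefore lie in the convex hull of the support, and hence in $\B$.

Now project a platform $a\notin\B$ onto $\B$. This weakly raises $A$'s vote share at every shock. Every voter's new $\Delta$ exceeds $-\phi$, so each voter whose old $\Delta$ was below $\phi$ becomes strictly more likely to support $A$. Thus $V_A$ rises strictly unless $\Delta(X)\ge\phi$ almost surely. That exception cannot occur when $b\in\B$. Nor can it occur in equilibrium, because $B$ would receive $0$ and could obtain $\frac12$ by copying $a$. The two games consequently have the same best responses to points of $\B$, and both have all their equilibria in $\B^2$. This proves (i).

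For a unit vector $v$ and $t\ge0$,
\[
G(b+tv,b)=t\,[h(v)-v^\top b]-t^2/2.
\]
Adding the brackets for $v$ and $-v$ gives $2r(b)\ge w(v)$. By \eqref{eq:w}, $w(v)>0$ whenever $v^\top X$ is nonconstant. Maximizing over $t$ and $v$ proves (ii), with maximal value $r(b)^2/2$.

In an equilibrium with $a-b=de$, part (ii) gives $d=h(e)-e^\top b$ and $d=h(-e)+e^\top a$. Adding yields $2d=w(e)+d$. Hence $d=w(e)$ and $G(a,b)=G(b,a)=d^2/2$. \(\blacksquare\)

\subsection{Arbitrary electorates}

\paragraph{Proof of Proposition \ref{prop:diam}}
Since $h(q)\le\max_{x\in\B}q^\top x$ for all $q$, we have $\Z\subseteq\B$. The support-function representation gives
\begin{equation}\label{eq:far}
G(a,b)=\tfrac12\max_{z\in\Z}\bigl\{\|z-b\|^2-\|z-a\|^2\bigr\}.
\end{equation}
Joint maximization over $a$ and $z$ requires that $a=z$ and that $z$ be a point of $\Z$ farthest from $b$. This characterizes best responses and equilibria. Every diameter is an equilibrium, and by Proposition~\ref{prop:br}(iii) every other equilibrium pays less. If $e$ is the direction of a diameter, then $w(v)\le d^\star=w(e)$ for every unit $v$.

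By \eqref{eq:far}, inequality \eqref{eq:proj} also holds for the projection onto $\Z$. A mixed or correlated equilibrium on $\B^2$ must therefore be supported on $\Z^2$. There, \eqref{eq:far} gives $G\le(d^\star)^2/2$. \(\blacksquare\)

\paragraph{Proof of Theorem \ref{thm:exist}}
For $u\in(0,1)$ define
\[
L_q(u)=\int_u^1Q_q(t)\,dt=\max\bigl\{\E[\xi\,q^\top X]:0\le\xi\le1,\ \E\xi=1-u\bigr\}.
\]
This is convex in $q$, as a maximum of linear functions. A concave $\nu$ can be written as $\nu(s)=\nu'(1-)s+\int\min\{s,t\}\,\omega(dt)$, where $\omega=-\nu''$ is a nonnegative measure on $(0,1)$. Consequently
\begin{equation}\label{eq:mix}
h(q)=\nu'(1-)\,q^\top\mu+\int L_q(1-t)\,\omega(dt),
\end{equation}
which is convex.

Suppose now that $\nu$ is not concave. A monotone function that is midpoint concave on $(0,1)$ is concave there, and $\nu$ is continuous at the endpoints. So there are equally spaced shares $0<s_0<s_1<s_2<1$ with
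\[
k_+:=2\nu(s_1)-\nu(s_0)-\nu(s_2)<0.
\]
Let $p_i=\rho(s_i)$. The function $U$ gains more on $[p_1,p_2]$ than on $[p_0,p_1]$, although its average slope there is smaller. Hence $p_2-p_1>p_1-p_0$. The interval $[1-p_2,1-p_1]$ is thus longer than $[1-p_1,1-p_0]$ and lies to its left. It follows that
\[
k_-:=2\nu(1-s_1)-\nu(1-s_0)-\nu(1-s_2)\in(0,1).
\]

For small $\tau>0$, place mass $s_0$ at $(1,0)$, mass $1-s_2$ at $(-1,0)$, and mass $s_1-s_0$ at each of $(0,\tau)$ and $(0,-\tau)$. Then $\lambda_2/\lambda_1\to0$ as $\tau\to0$. When $|q_1|>\tau|q_2|$, the two central groups occupy the middle ranks of $q^\top X$, and \eqref{eq:h} gives
\begin{equation}\label{eq:kink}
h(q_1,q_2)=h(q_1,0)+\tau k_\pm|q_2|,
\end{equation}
where the subscript is the sign of $q_1$.

Suppose that $(a,b)$ is an equilibrium. By \eqref{eq:proj}, $|a_2|,|b_2|\le\tau$. By Proposition~\ref{prop:br}(ii), $\|a-b\|\ge w(1,0)/2=[\Gamma(s_0)+\Gamma(s_2)]/2$, a positive number independent of $\tau$. For small $\tau$ we can therefore label the parties so that $a_1-b_1>2\tau^2$. Formula \eqref{eq:kink} then applies to every change of a second coordinate within $[-\tau,\tau]$. On that interval,
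\[
a_2\ \text{maximizes}\ \tau k_+|y-b_2|-y^2/2,\qquad
b_2\ \text{maximizes}\ \tau k_-|y-a_2|-y^2/2.
\]
The second objective is the larger of $t(y-a_2)-y^2/2$ over $t=\pm\tau k_-$. For each $t$ this expression peaks at $y=t$, with value $t^2/2-ta_2$. Hence $b_2\ne0$ and $a_2b_2\le0$. Reflecting the second issue if necessary, assume $a_2\le0<b_2$. The first objective then has derivative $-\tau k_+-a_2>0$ at $y=a_2$, a contradiction. \(\blacksquare\)

\paragraph{Proof of Corollary \ref{cor:ell}}
Set $\mu=0$. In equilibrium $q=a-b\ne0$, and the first-order conditions give $a=\kappa\Sigma q/\sigma(q)=-b$. Thus $a=-b=\kappa\sqrt\lambda\,e$ for a unit eigenvector $e$ with eigenvalue $\lambda$. By Proposition~\ref{prop:br}(ii), such a pair is an equilibrium if and only if
\[
\sigma(v)\le\sqrt\lambda\,(2-v^\top e)\qquad\text{for every unit }v.
\]
This holds if $\lambda=\lambda_1$. If $\lambda<\lambda_1$, the largest value of $\sigma(v)^2$ subject to $v^\top e=t$ is $\lambda t^2+\lambda_1(1-t^2)$. The condition becomes $\lambda_1(1-t^2)\le4\lambda(1-t)$ for all $t\in[-1,1]$, which is equivalent to $\lambda_1\le2\lambda$. \(\blacksquare\)

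\subsection{Marginal voters in a log-concave electorate}

I use two published facts. Marginals and convolutions of log-concave functions are log-concave \citep{Prekopa}. A log-concave density $p$ on $\R$ with standard deviation $\sigma$ satisfies
\begin{equation}\label{eq:sup}
\sigma\,p(z)\le1\qquad\text{for all }z
\end{equation}
\citep[Lemma~5.5]{LV}. From here on the electorate is log-concave and $\mu=0$.

To differentiate freely, let $X^\tau$ be $X$ plus an independent centered Gaussian vector with covariance $\tau^2I$. Define $Q^\tau_q$, $L^\tau_q$, and $\sigma_\tau$ from $X^\tau$. By the implicit function theorem, $Q^\tau_q(u)$ is smooth in $(q,u)$ for $q\ne0$ and $0<u<1$. As $\tau\to0$, we have $Q_q^\tau(u)\to Q_q(u)$ because $Q_q$ is continuous. Also $L_q^\tau(u)\to L_q(u)$, because $X^\tau\to X$ in mean.

Fix linearly independent $q$ and $v$, and let $(Z,Y)=(q^\top X^\tau,v^\top X^\tau)$. Its density $f$ is positive, smooth, and log-concave. Both $f$ and its derivatives decay faster than any power. Let $p$ be the density of $Z$, and define
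\[
k(z)=p(z)\Var(Y\mid Z=z),\qquad g(u)=k(Q_q^\tau(u)).
\]
Thus $g(u)$ is the density of voters at rank $u$ times their dispersion in direction $v$. The quantile formula in part (i) below is due to \citet{GLS}. The proof of (ii) combines monotone transport with a tangent-plane inequality, in the manner of \citet{CE}.

\begin{lemma}[Dispersion of marginal voters]\label{lem:g}
There is an absolute constant $C_1$ such that, for all $u\in(0,1)$:
\begin{enumerate}[(i)]
\item the second derivatives of $L^\tau_{q+tv}(u)$ and $Q^\tau_{q+tv}(u)$ at $t=0$ are $g(u)$ and $-g'(u)$, respectively;
\item $-8/(1-u)\le g'(u)/g(u)\le8/u$ and $|g'(u)|/g(u)\le4/m(u)$;
\item $m(u)|g'(u)|$ and $\int_0^1|g'|$ are both at most $C_1\sigma_\tau(v)^2/\sigma_\tau(q)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
(i) Write $z(t)=Q^\tau_{q+tv}(u)$. Differentiating $\Pr(Z+tY\le z(t))=u$ gives $z'(0)=\E[Y\mid Z=z(0)]$. Next,
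\[
L^\tau_{q+tv}(u)=(1-u)z(t)+\E(Z+tY-z(t))_+
\]
has derivative $\E[Y\mathbf 1\{Z+tY>z(t)\}]$. Its second derivative at $0$ is
\[
\int y\,(y-z'(0))f(z(0),y)\,dy=g(u).
\]
The other formula follows from $Q^\tau=-\partial_uL^\tau$.

(ii) Fix $z=Q_q^\tau(u)$ and let $\alpha=k'(z)/k(z)$, so that $g'(u)/g(u)=\alpha/p(z)$. Shifting $Y$ by a constant leaves $k$ unchanged, so assume $\int yf(z,y)\,dy=0$. Then
\[
k(z)=\int y^2f(z,y)\,dy,\qquad k'(z)=\int y^2\,\partial_zf(z,y)\,dy.
\]
Fix any $\tilde z$. Let $T$ be the smooth increasing map that carries the law of $Y$ given $Z=z$ to its law given $Z=\tilde z$. It satisfies $f(\tilde z,T(y))T'(y)/p(\tilde z)=f(z,y)/p(z)$. Concavity of $\log f$ and the inequality $\log T'\le T'-1$ give
\[
\log\frac{p(\tilde z)}{p(z)}\le T'(y)-1+(T(y)-y)\frac{\partial_yf}{f}+(\tilde z-z)\frac{\partial_zf}{f},
\]
with $f$ and its derivatives evaluated at $(z,y)$. Multiplying by $y^2f$ yields
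\[
y^2f\log\frac{p(\tilde z)}{p(z)}\le y^2\,\partial_y\bigl[(T(y)-y)f\bigr]+(\tilde z-z)\,y^2\,\partial_zf.
\]
Integrate in $y$, treating the first term on the right by parts. Both conditional laws have all moments, so $y^2|T(y)-y|f$ is integrable. The boundary terms therefore vanish along suitable sequences tending to $\pm\infty$. That term contributes
\[
-2\int y\,(T(y)-y)f\,dy=2k(z)-2\int y\,(T(y)-T(0))f\,dy\le2k(z),
\]
because $\int yf\,dy=0$ and $T$ is increasing. Dividing by $k(z)$, we obtain
\begin{equation}\label{eq:key}
p(\tilde z)\le p(z)\exp\{2+\alpha(\tilde z-z)\}\qquad\text{for all }\tilde z.
\end{equation}
If $\alpha>0$, integrating over $\tilde z<z$ gives $u\le\exp(2)\,p(z)/\alpha$. Hence $\alpha/p(z)\le8/u$.

For the second bound, let $\ell=p(z)/m(u)$. Log-concavity gives
\[
p(\tilde z)\le p(z)\exp\{(\tilde z-z)\,p'(z)/p(z)\}.
\]
Integrating over the half-line on which this bound decays shows that $|p'(z)|/p(z)\le\ell$. If $\alpha\ge4\ell$, combining this bound with \eqref{eq:key} gives
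\[
u\le p(z)\int_0^\infty\min\{\exp(\ell t),\exp(2-4\ell t)\}\,dt
=m(u)\Bigl[\tfrac54\exp\bigl(\tfrac25\bigr)-1\Bigr]<m(u),
\]
which is impossible. So $\alpha/p(z)\le4/m(u)$. Replacing $Z$ by $-Z$ gives the two lower bounds.

(iii) Integrating the bounds in (ii) from $\frac12$ to $u$ gives
\begin{equation}\label{eq:harnack}
(2m(u))^4g(\tfrac12)\le g(u)\le2^8g(\tfrac12).
\end{equation}
By \eqref{eq:sup} and the lower bound,
\[
\sigma_\tau(v)^2\ge\E\Var(Y\mid Z)=\int k(z)\,dz\ge\sigma_\tau(q)\int_0^1g(u)\,du\ge\frac{\sigma_\tau(q)}5\,g(\tfrac12).
\]
Thus $\sup g\le5\cdot2^8\sigma_\tau(v)^2/\sigma_\tau(q)$. By (ii), $m|g'|\le4\sup g$. On $[\frac12,1)$ we have $g'\le16\sup g$, so the positive variation of $g$ there is at most $8\sup g$. Since $g\ge0$, the negative variation is at most $9\sup g$. The interval $(0,\frac12]$ is symmetric, so $\int_0^1|g'|\le34\sup g$. \(\blacksquare\)

\medskip
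For any vector $x$, write $x_1=e_1^\top x$ and $x_\perp=x-x_1e_1$.

\begin{lemma}[Smoothness of the conflict value]\label{lem:h}
Let $\nu$ be regular. Set $C=15+C_1$ and $\eta=CN\sqrt{\lambda_2}$. Then $h$ is continuously differentiable on $\R^K\setminus\{0\}$, and:
\begin{enumerate}[(i)]
\item $\|(\nabla h(q))_\perp\|\le\eta$ for every $q\ne0$;
\item $\|\nabla h(q)-z_\pm\|\le3\eta$ whenever $q\ne0$ and $\pm q_1\ge\|q_\perp\|$;
\item for $t>0$, $\nabla h$ is Lipschitz with constant $2\eta/t$ on each of the two convex sets $\{q:\pm q_1\ge\max(t,\|q_\perp\|)\}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
Let $\chi(ds)=\psi(s)\,ds+\zeta(ds)$. Since $\mu=0$, we have $h(q)=\int Q_q(1-s)\,\chi(ds)$. For $0<\tau<\frac12$ define
\[
h^\tau(q)=\int_{[\tau,1-\tau]}Q^\tau_q(1-s)\,\chi(ds).
\]
This function is positively homogeneous and smooth away from $0$. Chebyshev's inequality gives $|Q_q^\tau(u)|\le\sigma_\tau(q)/\sqrt{m(u)}$. Hence $|h^\tau(q)|\le3N\sigma_\tau(q)$, and $h^\tau\to h$ pointwise by dominated convergence. Lemma~\ref{lem:g} gives
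\begin{equation}\label{eq:hess}
|v^\top\nabla^2h^\tau(q)\,v|\le\sup|\psi|\int_0^1|g'|+\int|g'(1-s)|\,\zeta(ds)\le C_1N\frac{\sigma_\tau(v)^2}{\sigma_\tau(q)}.
\end{equation}
The outer inequality also holds for $v$ parallel to $q$, since homogeneity implies $\nabla^2h^\tau(q)\,q=0$.

Suppose that $\sigma_\tau(v)=\sigma_\tau(q)/2$. On the segment from $q$ to $q+v$, the norm $\sigma_\tau$ lies between $\sigma_\tau(v)$ and $3\sigma_\tau(v)$. Taylor's formula then gives
\[
|v^\top\nabla h^\tau(q)|\le|h^\tau(q+v)|+|h^\tau(q)|+\tfrac12C_1N\sigma_\tau(v)\le CN\sigma_\tau(v).
\]
By scaling, the final bound holds for all $v$. For $v\perp e_1$ we have $\sigma_\tau(v)\le\sqrt{\lambda_2+\tau^2}\,\|v\|$. Therefore
\[
\|(\nabla h^\tau(q))_\perp\|\le\eta_\tau:=CN\sqrt{\lambda_2+\tau^2}.
\]

Now suppose that $q\ne0$ and $|q_1|\ge\|q_\perp\|$. Given $v$, let $\tilde v=v-(v_1/q_1)q$. Then $\tilde v\perp e_1$ and $\|\tilde v\|\le\|v_\perp\|+|v_1|\le\sqrt2\|v\|$. The Hessian form takes the same value at $v$ and $\tilde v$. Also $\sigma_\tau(q)\ge\sqrt{\lambda_2+\tau^2}\,|q_1|$. So \eqref{eq:hess} bounds the operator norm of $\nabla^2h^\tau(q)$ by $2\eta_\tau/|q_1|$.

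Because $\Sigma$ is positive definite, the gradients and Hessians of $h^\tau$ are bounded on compact subsets of $\R^K\setminus\{0\}$, uniformly in $\tau$. By the Arzel\`a--Ascoli theorem, $h$ is continuously differentiable there and $\nabla h^\tau\to\nabla h$. Letting $\tau\to0$ proves (i) and (iii).

For (ii), let $q_1\ge\|q_\perp\|$ with $q\ne0$. Part (i) gives $|h(q)-q_1h(e_1)|\le\eta\|q_\perp\|$. Euler's identity $h(q)=q^\top\nabla h(q)$ then yields $|(\nabla h(q))_1-h(e_1)|\le2\eta$. Together with (i), this gives $\|\nabla h(q)-z_+\|\le3\eta$. The case $q_1<0$ is the same, with $-h(-e_1)$ in place of $h(e_1)$. \(\blacksquare\)

\subsection{The principal-component cleavage}

\paragraph{Proof of Theorem \ref{thm:pc}}
Take $C$ and $\eta$ from Lemma~\ref{lem:h}. By Proposition~\ref{prop:br}(i), we may work with the payoff $G$ on $\R^K$. Write $W=w(e_1)$, and let $p$ now be the density of $e_1^\top X$. Equations \eqref{eq:w} and \eqref{eq:sup} give
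\[
W\ge\sqrt{\lambda_1}\int\Gamma(F_{e_1}(z))\,p(z)\,dz=\gamma\sqrt{\lambda_1}.
\]
Hence $\eta\le\delta W\le W/20$. Define the disjoint compact sets
\[
S_\pm=\{x:\|x-z_\pm\|\le3\eta,\ \|x_\perp\|\le\eta\}.
\]

We first locate best responses. By Proposition~\ref{prop:br}(ii), a best response $a$ to any $b$ exists and satisfies $\|a-b\|\ge W/2$. The first-order condition therefore applies:
\begin{equation}\label{eq:foc}
a=\nabla h(a-b).
\end{equation}
By Lemma~\ref{lem:h}(i), every best response has $\|a_\perp\|\le\eta$. Suppose that also $\|b_\perp\|\le\eta$. Then $q=a-b$ has $\|q_\perp\|\le W/10$ and $\|q\|\ge W/2$, so $|q_1|\ge\|q_\perp\|$. Lemma~\ref{lem:h}(ii) now gives $a\in S_+\cup S_-$. Each of these sets has diameter at most $6\eta<W/2$. Every best response to a point of one set therefore lies in the other.

We next show that best responses contract. Let $a,a'\in S_+$ be best responses to $b,b'\in S_-$. Both $a-b$ and $a'-b'$ have first coordinate at least $W-6\eta\ge W/2$, and orthogonal part of norm at most $W/10$. By \eqref{eq:foc} and Lemma~\ref{lem:h}(iii) with $t=W/2$,
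\[
\|a-a'\|\le\tfrac15\bigl(\|a-a'\|+\|b-b'\|\bigr),
\qquad\text{so}\qquad\|a-a'\|\le\tfrac14\|b-b'\|.
\]
The best response is thus a single-valued map from $S_-$ to $S_+$ with Lipschitz constant $\frac14$. The same holds from $S_+$ to $S_-$. By the contraction theorem, exactly one equilibrium lies in $S_+\times S_-$.

In any equilibrium both platforms are best responses, so both have orthogonal part of norm at most $\eta$. By the location argument, one lies in $S_+$ and the other in $S_-$. This proves uniqueness up to labels. Likewise, a sequence of alternating best responses enters $S_+\cup S_-$ within two moves and then follows the contraction. This proves (i).

Part (ii) follows from $\eta\le\delta W$. For (iii), the sine of the angle is $\|q_\perp\|/\|q\|\le2\eta/(W/2)\le4\delta$, where $q=x_A^\star-x_B^\star$. \(\blacksquare\)

\paragraph{Proof of Remark \ref{rem:angle}}
Here $\Gamma(s)=2s(1-s)$. Let $w_0$ be the width function of the uniform distribution on an equilateral triangle with identity covariance. Its projection perpendicular to a side has a linear density, and \eqref{eq:w} gives width $\frac4{15}\sqrt{18}$. Its projection parallel to a side has a symmetric triangular density, and width $\frac7{15}\sqrt6$. These numbers differ, and $w_0$ is continuously differentiable away from $0$ by Lemma~\ref{lem:h}. We may therefore rotate the triangle so that $\partial_2w_0(1,0)\ne0$.

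Multiply the second coordinate of every bliss point by $t\in(0,1)$. Then $\sqrt{\lambda_2/\lambda_1}=t$ and $w(q)=w_0(q_1,tq_2)$. For small $t$, Theorem~\ref{thm:pc} applies. The equilibrium difference $q$, labeled so that $q_1>0$, satisfies $q_2/q_1\to0$ as $t\to0$. Subtracting the two first-order conditions \eqref{eq:foc} gives $q=\nabla w(q)$. Therefore
\[
\frac{q_2}{t\,q_1}=\frac{\partial_2w_0(1,tq_2/q_1)}{\partial_1w_0(1,tq_2/q_1)}\longrightarrow\frac{\partial_2w_0(1,0)}{w_0(1,0)}\ne0.\qquad\blacksquare
\]

\subsection{Majority premia}

Under \eqref{eq:family}, $\nu$ has a jump of total size $\pi$ at $\frac12$. For $s\ne\frac12$,
\begin{align}
\nu'(s)&=(1-\pi)\bigl[1+\theta(1-2\rho(s))\bigr],\label{eq:slope}\\
\Gamma(s)&=2\theta(1-\pi)\bigl[(1-\pi)s(1-s)+\pi m(s)\bigr].\label{eq:Gamma}
\end{align}
Take $\psi=\nu'-1$, and let $\zeta$ be a mass $\pi$ at $\frac12$. Then $N\le3\pi+\theta(1-\pi)$. Since $m(s)\ge s(1-s)$, we also have $\gamma\ge\theta(1-\pi)/3$. Hence
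\begin{equation}\label{eq:ratio}
N/\gamma\le3+9\Pi.
\end{equation}

\paragraph{Proof of Proposition \ref{prop:var}}
We first show that $h$ is convex. By \eqref{eq:slope}, the continuous part of $\nu$ is concave. Its negative second derivative $\omega$ has density $2\theta(1-\pi)^2$ and an atom $2\theta\pi(1-\pi)$ at $\frac12$. As in \eqref{eq:mix}, using $\mu=0$ and the symmetry of $\omega$,
\[
h(q)=\int L_q(u)\,\omega(du)+\pi Q_q(\tfrac12).
\]
Let $M=\int(2m)^4\,d\omega=\frac25\theta(1-\pi)(1+4\pi)$ and $\beta=\pi/M$. The hypothesis $\Pi\le1/20$ gives $\beta\le1/8$, and
\[
h(q)=\int\bigl[L_q(u)+\beta\,(2m(u))^4Q_q(\tfrac12)\bigr]\,\omega(du).
\]
Replace $X$ by $X^\tau$ in the bracket. Along a line that avoids the origin, its second derivative is
\[
g(u)-\beta(2m(u))^4g'(\tfrac12)\ge(2m(u))^4g(\tfrac12)(1-8\beta)\ge0,
\]
by Lemma~\ref{lem:g} and \eqref{eq:harnack}. By continuity, the bracket is convex along every line. Letting $\tau\to0$ for each $u$ and then integrating shows that $h$ is convex. By Proposition~\ref{prop:diam}, party-preferred equilibria exist and their cleavages maximize $w$.

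It remains to compare $w$ with $\sigma$. Let $Z=v^\top X$ for a unit vector $v$, and let $Z'$ be an independent copy. Equations \eqref{eq:w} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:gini}
\frac{w(v)}{\theta(1-\pi)}=(1-\pi)\,\E|Z-Z'|+2\pi\,\E|Z-Q_v(\tfrac12)|.
\end{equation}
The triangle inequality and the minimizing property of the median give
\[
\tfrac12\E|Z-Z'|\le\E|Z-Q_v(\tfrac12)|\le\sigma(v).
\]
We also have $\sigma(v)\le\E|Z-Z'|\le2\sigma(v)/\sqrt3$. The upper bound is classical: apply Cauchy--Schwarz to $\E|Z-Z'|=2\int_0^1(2u-1)Q_v(u)\,du$. The lower bound is also known \citep{Mohammed}. To verify it, note that the survival function $S$ of $|Z-Z'|$ is log-concave with $S(0)=1$, so $S(x+y)\le S(x)S(y)$. Integrating over $x,y\ge0$ gives $\sigma(v)^2\le(\E|Z-Z'|)^2$. Substituting in \eqref{eq:gini},
\[
\sigma(v)\le\frac{w(v)}{\theta(1-\pi)}\le\frac2{\sqrt3}(1+\pi)\,\sigma(v).
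\]
Now $w(e)\ge w(e_1)$ yields the first inequality of the proposition. The second holds because $\pi\le1/21$. \(\blacksquare\)

\paragraph{Proof of Theorem \ref{thm:premium}}
(i) If $\Pi\le1/20$, Proposition~\ref{prop:var} gives an equilibrium. Otherwise \eqref{eq:ratio} gives $N/\gamma\le69\Pi$. With $c=1/(1380C)$, the hypothesis then implies \eqref{eq:gap}, and Theorem~\ref{thm:pc} applies.

(ii) Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $X$ in the triangle, whose centroid is the origin. Define vectors $v^1,v^2,v^3$ by $(v^i)^\top X=\frac13-\beta_i$. They sum to zero. The variable $1-\beta_i$ has cdf $z^2$ on $[0,1]$. So $(v^i)^\top X$ has mean $0$, variance $1/18$, and median $1/\sqrt2-2/3$. In particular, $\|v^i\|\le1/\sqrt{18\lambda_2}$.

Since $\nu\ge\rho$, replacing $\nu$ by $\rho$ in \eqref{eq:h} can only lower the integral. With $\rho$, the integral equals $1-\pi$ times the mean plus $\pi$ times the median. Hence $h(v^i)\ge\pi(1/\sqrt2-2/3)$. For any platform $b$, some $i$ has $(v^i)^\top b\le0$. Therefore
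\[
r(b)\ge\frac{h(v^i)}{\|v^i\|}\ge(3-2\sqrt2)\,\pi\sqrt{\lambda_2}.
\]
In an equilibrium $(a,b)$ with cleavage $e$, Proposition~\ref{prop:br} gives $r(b)=w(e)$. By \eqref{eq:gini} and the bounds that follow it, which hold for every $\pi$, we have $w(e)\le2\theta(1-\pi)\sqrt{\lambda_1}$. An equilibrium thus requires
\[
\Pi\le\frac2{3-2\sqrt2}\sqrt{\frac{\lambda_1}{\lambda_2}}<12\sqrt{\frac{\lambda_1}{\lambda_2}}.\qquad\blacksquare
\]

\end{document}
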